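# Characterizing Bellman-Complete Reinforcement Learning with the Decision-Estimation Coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online reinforcement learning with a realizable value function class $\mathcal Q$ whose backups lie in a known class $\mathcal G$. The Decision-Estimation Coefficient (DEC) gives a lower bound for this problem, but the general algorithms that attain it pay for estimating the whole MDP. We prove that $\mathcal Q$ and all its subclasses can be learned from polynomially many episodes if and only if all of them have polynomially bounded DEC. The polynomials involve only the horizon, the accuracy, and the logarithms of the sizes of $\mathcal Q$, $\mathcal G$ and the state-action space. When the backups include the reward, the equivalence holds up to an enlargement of $\mathcal G$ that is immaterial for norm balls. Our algorithm estimates the backups of a small random sample of value functions and plans by robust dynamic programming. We also show that passing to subclasses is unavoidable, and that the Optimistic DEC of Foster et al. (2022a) can overstate the sample complexity exponentially.

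## 1 Introduction

Bellman completeness asks that the backup of every candidate value function belong to a known class. It is the standard assumption in the analysis of regression-based reinforcement learning (Chen and Jiang, 2019). It does not make exploration tractable by itself, so online guarantees add a sufficient condition, such as linearity, low Bellman-eluder dimension or coverability (Zanette et al., 2020; Jin et al., 2021; Xie et al., 2023).

The Decision-Estimation Coefficient (DEC) of Foster et al. (2021) supplies a necessary condition. Their Estimation-to-Decisions algorithm attains it up to a factor $\log|\mathcal M|$, the cost of estimating the MDP, which can be polynomial in the number of states. Foster et al. (2022a) avoided this cost by changing the complexity measure. Their *Optimistic DEC* is built from Bellman errors and can be attained at a cost polynomial in $\log|\mathcal Q|$, but it comes with no lower bound. This leaves open whether the coefficient that appears in the lower bound can itself be attained at a model-free cost.

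**Contributions.** We answer this question under completeness.

- We give an algorithm whose regret is controlled by the original Hellinger DEC, maximized over small subclasses of $\mathcal Q$, with no dependence on $\log|\mathcal M|$ (Theorem 2.1).
- We deduce a polynomial characterization of the sample complexity of learning $\mathcal Q$ together with its subclasses (Theorem 2.2). For every ball in a normed function space, this determines whether approximate Bellman completeness suffices for efficient learning (Corollary 2.3). To our knowledge, these are the first necessary and sufficient conditions under completeness for general function classes.
- We show that the characterization is false without the maximum over subclasses, that it is false without a dependence on the logarithm of the number of actions, and that the Optimistic DEC cannot take the place of the DEC (Section 3).

Section 2 presents the algorithm and its consequences. Proofs are in the appendix.

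### 1.1 Problem Setting

We consider episodic MDPs with horizon $H$, finite state spaces $\mathcal S_h$ of size at most $S$, finite action spaces $\mathcal A_h$ of size at most $A$, and a known initial distribution. The space $\mathcal S_{H+1}$ is a single terminal state. An MDP $M$ has transition kernels $P^M_h$ and random rewards in $[-2,2]$ with means $r_h^M$. For a randomized Markov policy $\pi$, let $M(\pi)$ be the law of the trajectory and $f^M(\pi)$ the expected total reward. Let $\pi_M$ be an optimal policy and $Q^{M,\star}$ the optimal action-value function.

The learner runs policies $\pi^1,\dots,\pi^T$ in an unknown MDP $M^\star$, sees each trajectory, and has regret
$$\mathbf{Reg}=\sum_{t=1}^T\big(f^{M^\star}(\pi_{M^\star})-f^{M^\star}(\pi^t)\big).$$
For a class $\mathcal M$ and $\varepsilon\in(0,1]$, the *sample complexity* $T(\mathcal M,\varepsilon)$ is the least $T$ for which some algorithm has $\mathbb E[\mathbf{Reg}]\le\varepsilon T$ on every $M^\star\in\mathcal M$.

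The learner knows a finite class $\mathcal Q$ of sequences $Q=(Q_1,\dots,Q_H)$, with $Q_h:\mathcal S_h\times\mathcal A_h\to[-1,1]$. We put
$$V_h^Q(s)=\max_aQ_h(s,a),\qquad V^Q_{H+1}=0,\qquad f^Q=\mathbb E[V_1^Q(s_1)].$$
The Bellman backup is $\mathcal T^M_hQ_{h+1}=r^M_h+P^M_hV^Q_{h+1}$.

**Definition 1.1 (Completeness).** Let $\mathcal G_h$ be a class of real functions on $\mathcal S_h\times\mathcal A_h$, let $\eta\ge0$, and let $d_\infty$ denote distance in the supremum norm. Define
$$\mathcal M^{\rm tr}(\mathcal Q,\mathcal G,\eta)=\{M: Q^{M,\star}\in\mathcal Q,\ \ d_\infty(P^M_hV^Q_{h+1},\mathcal G_h)\le\eta\ \text{ for all }Q\in\mathcal Q,\ h\in[H]\},$$
$$\mathcal M^{\rm bc}(\mathcal Q,\mathcal G,\eta)=\{M: Q^{M,\star}\in\mathcal Q,\ \ d_\infty(\mathcal T^M_hQ_{h+1},\mathcal G_h)\le\eta\ \text{ for all }Q\in\mathcal Q,\ h\in[H]\}.$$

The two forms differ in whether the backup includes the reward. The assumption of Foster et al. (2022a) is the second, with $\mathcal Q$ a product class, $\mathcal G=\mathcal Q$ and $\eta=0$.

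**Additional notation.** We write $\iota=1+\log(HSA)$, and $\lesssim$ hides absolute constants. Squared Hellinger distance is $D_{\rm H}^2(\mathbb P,\mathbb Q)=\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb Q})^2$. It satisfies $\mathrm{TV}^2\le D_{\rm H}^2\le2\,\mathrm{TV}$.

### 1.2 Background: The DEC and the Optimistic DEC

**The Decision-Estimation Coefficient.** For $\gamma>0$, let
$$\mathsf{dec}_\gamma(\mathcal M)=\sup_{\bar M}\inf_p\sup_{M\in\mathcal M}\mathbb E_{\pi\sim p}\big[f^M(\pi_M)-f^M(\pi)-\gamma D_{\rm H}^2(M(\pi),\bar M(\pi))\big].$$
Here $p$ ranges over distributions on policies, and $\bar M$ over all MDPs on the given spaces. By Proposition 3.2 of Foster et al. (2022a) and convexity, this quantity is at most the usual DEC with $\bar M\in\mathrm{co}(\mathcal M)$, evaluated at $\gamma/4$. We summarize it by
$$\Gamma(\mathcal M,\varepsilon)=\min\{\gamma\ge1:\mathsf{dec}_\gamma(\mathcal M)\le\varepsilon\}.$$
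The following crude form of the lower bound of Foster et al. (2021, 2023) is enough for us.

**Lemma 1.1.** *Every class satisfies $T(\mathcal M,\varepsilon)\ge\sqrt{\varepsilon\,\Gamma(\mathcal M,2\varepsilon)}/(2H)$.*

**The Optimistic DEC.** Under completeness, Foster et al. (2022a) bound regret in terms of
$$\mathsf{o\text{-}dec}^{\rm sbe}_\gamma(\mathcal M)=\sup_{\mu\in\Delta(\mathcal Q)}\inf_p\sup_{M\in\mathcal M}\mathbb E_{\pi\sim p,\,Q\sim\mu}\Big[f^Q-f^M(\pi)-\gamma\,\mathbb E^{M,\pi}\sum_{h}(Q_h-\mathcal T_h^MQ_{h+1})^2(s_h,a_h)\Big].$$

**Opportunities for improvement.** The Optimistic DEC credits an experiment only when it contradicts candidate value functions. Completeness also lets the learner discover facts about the dynamics that contradict nothing but show where to experiment next. The DEC credits such discoveries. The difficulty is that they are spread over a table of $|\mathcal Q|$ backups, and estimating this table costs as much as trying every candidate in turn.

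## 2 Estimation-to-Decisions with Sampled Backups

Our algorithm estimates only a few rows of the table, chosen at random from its current distribution over $\mathcal Q$. We first isolate the properties of completeness that this requires.

### 2.1 Hereditary Assumptions

A *cell* is a family $C=(C_h(s,a))_{h,s,a}$ of nonempty closed convex sets $C_h(s,a)\subseteq\Delta(\mathcal S_{h+1})$. Transition kernels $P$ *lie in* $C$ if $P_h(\cdot\mid s,a)\in C_h(s,a)$ for all $h,s,a$.

**Definition 2.1.** A *hereditary assumption* of complexity $b\ge1$ assigns to each nonempty $\mathcal L\subseteq\mathcal Q$ a set $\mathcal C(\mathcal L)$ of at most $e^{b|\mathcal L|}$ cells. We require that, whenever $\mathcal L\subseteq\mathcal L'$, kernels lying in a cell of $\mathcal C(\mathcal L')$ also lie in a cell of $\mathcal C(\mathcal L)$. The associated model classes are
$$\mathcal M(\mathcal L)=\{M: Q^{M,\star}\in\mathcal L\text{ and }P^M\text{ lies in a cell of }\mathcal C(\mathcal L)\}.$$

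Empty classes are omitted from all maxima below. Note that $\mathcal M(\mathcal L)$ need not be contained in $\mathcal M(\mathcal Q)$, since a subclass has fewer candidates but also constrains fewer backups.

The main example is $\mathcal M(\mathcal L)=\mathcal M^{\rm tr}(\mathcal L,\mathcal G,\eta)$ with $\mathcal G$ finite. Each table $(g^Q_h)_{Q\in\mathcal L,h\in[H]}$ with $g_h^Q\in\mathcal G_h$ defines
$$C_h(s,a)=\{P:\ |PV^Q_{h+1}-g_h^Q(s,a)|\le\eta\ \text{ for all }Q\in\mathcal L\}.\tag{1}$$
We discard the tables for which one of these sets is empty. This assumption has complexity $b(\mathcal G):=1+\sum_h\log|\mathcal G_h|$. One may also impose any condition on tables that passes to subclasses, for instance that all rows be linear in a common unknown feature map.

### 2.2 Algorithm and Main Result

**Planning.** Fix $\gamma>0$ and put $\lambda=H+\gamma/2$. For a mean reward $\rho\in[-2,2]$ and a next-state distribution $P\in\Delta(\mathcal S_{h+1})$, define the residual
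$$e^Q_h(s,a;\rho,P)=Q_h(s,a)-\rho-PV^Q_{h+1}.$$
Let $\mu$ be a distribution on $\mathcal Q$ and $w$ a distribution on finitely many cells. Set $U_{H+1}=0$, $U_h(s)=\max_aU_h(s,a)$, and
$$U_h(s,a)=\min_{\rho,P}\Big\{\rho+PU_{h+1}+\lambda\,\mathbb E_{Q\sim\mu}|e_h^Q(s,a;\rho,P)|+3\lambda\,\mathbb E_{C\sim w}\,\mathrm{dist}(P,C_h(s,a))\Big\},\tag{2}$$
where $\mathrm{dist}$ is $\ell_1$ distance. In words, the learner plans against an opponent who chooses the model, but who pays for contradicting the candidate value functions or the candidate cells.

Both penalties are maxima of affine functions of $(\rho,P)$. Let $\sigma_C(\varphi)=\max_{P'\in C_h(s,a)}P'\varphi$. By the minimax theorem,
$$U_h(s,a)=\max_{\xi,\varphi}\min_{\rho,P}\Big\{\rho+PU_{h+1}+\lambda\,\mathbb E_{Q\sim\mu}\big[\xi_Q\,e_h^Q(s,a;\rho,P)\big]+\lambda\,\mathbb E_{C\sim w}\big[P\varphi_C-\sigma_C(\varphi_C)\big]\Big\},\tag{3}$$
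where $\xi_Q\in[-1,1]$ and $\varphi_C:\mathcal S_{h+1}\to[-3,3]$. Fix a maximizer at each $(h,s,a)$. A trajectory then defines the losses
$$\ell(Q)=\sum_{h}\xi_Q\big(Q_h(s_h,a_h)-r_h-V^Q_{h+1}(s_{h+1})\big),\qquad \tilde\ell(C)=\sum_h\big(\varphi_C(s_{h+1})-\sigma_C(\varphi_C)\big).\tag{4}$$
In the $h$-th summand, $\xi$, $\varphi$ and $\sigma$ are those of $(h,s_h,a_h)$. We have $|\ell|\le4H$ and $|\tilde\ell|\le6H$.

> **Algorithm 1: Estimation-to-Decisions with Sampled Backups**
>
> **Parameters:** $\gamma>0$, sample size $k$, epoch length $n$, number of epochs $K$.
>
> Let $\mu^1$ be uniform on $\mathcal Q$. For each epoch $i=1,\dots,K$:
>
> 1. Draw $k$ independent samples from $\mu^i$, and let $\mathcal L^i$ be the set of functions drawn. Reset $w$ to the uniform distribution on $\mathcal C(\mathcal L^i)$.
> 2. For each of the $n$ episodes $t$ of the epoch:
>    - Solve (3) with $(\mu^i,w)$ and run a policy $\pi^t$ that is greedy for $U$.
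>    - Compute $\ell^t$ and $\tilde\ell^t$ by (4).
>    - Update $w$ by exponential weights with loss $\tilde\ell^t$.
> 3. Obtain $\mu^{i+1}$ from $\mu^i$ by exponential weights with loss $c^i(Q)=\frac\lambda n\sum_t\ell^t(Q)-f^Q$.
>
> The learning rates are those of Lemma B.1.

The term $-f^Q$ in the last step is the optimistic bonus of Zhang (2022), used in batches as in Foster et al. (2022a).

**Main result.**

**Theorem 2.1.** *Consider a hereditary assumption of complexity $b$, and let $T=nK$. For every $M^\star\in\mathcal M(\mathcal Q)$, Algorithm 1 satisfies*
$$\frac{\mathbb E[\mathbf{Reg}]}{T}\le\max_{\mathcal L\subseteq\mathcal Q,\ |\mathcal L|\le k}\mathsf{dec}_\gamma(\mathcal M(\mathcal L))+10\lambda H\left(\sqrt{\frac\iota k}+\sqrt{\frac{bk}n}+\sqrt{\frac{\log|\mathcal Q|}K}\right).$$

The sample $\mathcal L^i$ will usually not contain $Q^{M^\star,\star}$, so it may seem surprising that its DEC is relevant. The connection comes from the minimizers in (2), which form a single Markov reference model. We can move its transitions into any cell, and then adjust its rewards so that any sampled function becomes the optimal value function. The resulting MDPs belong to $\mathcal M(\mathcal L^i)$, and the penalties in (2) bound their distance from the reference model. Hence a small DEC forces the planned value to be large. The learner then either earns that value or makes progress in one of its two estimation problems.

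To state the characterization, define
$$T^\downarrow(\varepsilon)=\max_{\mathcal L\subseteq\mathcal Q}T(\mathcal M(\mathcal L),\varepsilon),\qquad\Gamma^\downarrow(\varepsilon)=\max_{\mathcal L\subseteq\mathcal Q}\Gamma(\mathcal M(\mathcal L),\varepsilon),\qquad\Lambda_\varepsilon(\gamma)=\iota\left(\frac{H(H+\gamma)}\varepsilon\right)^6 .$$

**Theorem 2.2.** *For every hereditary assumption of complexity $b$ and every $\varepsilon\in(0,1]$,*
$$\frac{\sqrt{\varepsilon\,\Gamma^\downarrow(2\varepsilon)}}{2H}\ \le\ T^\downarrow(\varepsilon)\ \lesssim\ \Lambda_\varepsilon\big(\Gamma^\downarrow(\varepsilon/2)\big)\cdot b\log(e|\mathcal Q|).$$

The quantity $T^\downarrow$ is the smallest sample complexity bound that does not increase when candidates are removed from $\mathcal Q$. Bounds in terms of linear dimension or eluder dimension have this monotonicity. Theorem 2.2 says that, up to the stated polynomial, the DEC is the best complexity measure that has it.

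### 2.3 Application to Bellman Completeness

The cells (1) give the following at once.

**Corollary 2.1.** *For all finite $\mathcal Q,\mathcal G$ and all $\eta\ge0$, Theorem 2.2 holds for the classes $\mathcal M^{\rm tr}(\mathcal L,\mathcal G,\eta)$, with $b=b(\mathcal G)$.*

When the backup includes the reward, adjusting the rewards enlarges the class of backups. Let $\mathcal G^+_h=\{Q_h+g-g':Q\in\mathcal Q,\ g,g'\in\mathcal G_h\}$.

**Corollary 2.2.** *For all finite $\mathcal Q,\mathcal G$ and all $\eta\ge0$,*
$$T\big(\mathcal M^{\rm bc}(\mathcal Q,\mathcal G,\eta),\varepsilon\big)\lesssim\Lambda_\varepsilon\Big(\max_{\mathcal L\subseteq\mathcal Q}\Gamma\big(\mathcal M^{\rm bc}(\mathcal L,\mathcal G^+,2\eta),\varepsilon/2\big)\Big)\cdot b(\mathcal G)\log(e|\mathcal Q|).$$

For balls in a normed space, such as $\ell_1$-bounded linear functions or kernel classes, rescaling removes the enlargement. Let each $\mathcal F_h$ be a convex class of $[-1,1]$-valued functions with $\mathcal F_h=-\mathcal F_h$. Fix $\eta>0$, and let $\mathcal N_h\subseteq\mathcal F_h$ be a smallest $\eta$-net in the supremum norm. Let $T_N(\varepsilon)$ and $\Gamma_N(\varepsilon)$ be the suprema of $T(\mathcal M^{\rm bc}(\mathcal Q,\mathcal F,\eta),\varepsilon)$ and $\Gamma(\mathcal M^{\rm bc}(\mathcal Q,\mathcal F,\eta),\varepsilon)$ over all $\mathcal Q\subseteq\prod_h\mathcal F_h$ with $|\mathcal Q|\le N$.

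**Corollary 2.3.** *For every such $\mathcal F$ and $\eta$, and every $N$,*
$$\frac{\sqrt{\varepsilon\,\Gamma_N(2\varepsilon)}}{2H}\ \le\ T_N(\varepsilon)\ \lesssim\ \Lambda_\varepsilon\big(\Gamma_N(\varepsilon/8)\big)\cdot b(\mathcal N)\log(eN).$$

**Remark 2.1 (Scope).** These are polynomial equivalences. We have not optimized the exponents, and Algorithm 1 is not computationally efficient. The upper bounds apply to MDPs with nonnegative rewards, but the classes for which we prove equivalence allow signed rewards. Conditions on occupancy measures, such as coverability or low Bellman rank, need not fit Definition 2.1, so our results do not replace the guarantees known under those conditions.

## 3 Understanding the Role of Subclasses and Optimism

In all examples below, $H=2$ and $m\ge16$ is a power of two.

### 3.1 Are Subclasses Needed?

One might hope to bound the sample complexity of a complete class by its own DEC and the logarithms of the problem sizes. This is impossible in both forms of completeness.

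**Proposition 3.1.** *There are classes $\mathcal M$ with $|\mathcal Q|,|\mathcal G_h|,S,A\le m^{O(1)}$ such that*
$$\mathsf{dec}_\gamma(\mathcal M)\lesssim\frac{\log m}\gamma\quad\text{for all }\gamma\in[1,m^3],\qquad\text{but}\qquad T(\mathcal M,1/4)>\frac{\sqrt m}4 .$$
*One can take either (i) $\mathcal M=\mathcal M^{\rm tr}(\mathcal Q,\mathcal G,0)$, or (ii) $\mathcal M=\mathcal M^{\rm bc}(\mathcal Q,\mathcal Q,0)$ for a product class $\mathcal Q$.*

In these examples each backup carries a key, and two equal keys open the way to an informative state. Equal keys exist by the pigeonhole principle. They are easy to check given a reference model, but hard to find. A variant shows that the factor $\iota$ cannot be deleted either.

**Proposition 3.2.** *There are $\mathcal Q,\mathcal G$ with $|\mathcal Q|,|\mathcal G_h|,S\le m^{O(1)}$ and $\log A\lesssim m\log m$ such that*
$$\max_{\mathcal L\subseteq\mathcal Q}\mathsf{dec}_\gamma(\mathcal M^{\rm tr}(\mathcal L,\mathcal G,0))\lesssim\frac{\log m}\gamma\quad\text{for all }\gamma>0,\qquad\text{but}\qquad T(\mathcal M^{\rm tr}(\mathcal Q,\mathcal G,0),1/4)>\frac{\sqrt m}4 .$$

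### 3.2 Insufficiency of the Optimistic DEC

**Proposition 3.3.** *There are $\mathcal Q,\mathcal G$ with $|\mathcal Q|,|\mathcal G_h|,S,A\lesssim m$ such that, for all $\gamma>0$,*
$$\max_{\mathcal L\subseteq\mathcal Q}\mathsf{dec}_\gamma(\mathcal M^{\rm tr}(\mathcal L,\mathcal G,0))\lesssim\frac{\log m}\gamma,\qquad\text{but}\qquad\mathsf{o\text{-}dec}^{\rm sbe}_\gamma(\mathcal M^{\rm tr}(\mathcal Q,\mathcal G,0))\ge1-\frac{1+3\gamma}m .$$

Here Theorem 2.2 gives sample complexity $\mathrm{poly}(\log m,1/\varepsilon)$, whereas the Optimistic DEC stays above $1/2$ until $\gamma$ is of order $m$. The learner must first read a backup on which all candidates agree, and Bellman error gives no credit for doing so.

## A Additional Related Work

Liu et al. (2025b) improve the rates of Foster et al. (2022a) and introduce Dig-DEC, which adds an information gain term to Bellman error. Their results under completeness are upper bounds.

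Foster et al. (2022b) and Chen et al. (2024) remove $\log|\mathcal M|$ for convex model classes. Liu et al. (2025a) and Chen and Rakhlin (2025) extend this approach by dividing $\mathcal M$ into parts, convexifying each part, and paying the logarithm of the number of parts. These results do not directly give ours. A mixture of complete MDPs is in general neither Markov nor complete, so the convexified DEC need not be a lower bound for the original problem. Moreover, dividing $\mathcal M$ according to the full table of backups can produce exponentially many parts in $|\mathcal Q|$.

Several ingredients of Algorithm 1 have precedents:

- Recursion (2) is a penalized form of robust dynamic programming (Iyengar, 2005; Nilim and El Ghaoui, 2005).
- Choosing the policy and the losses together is the idea of exploration by optimization (Lattimore and Szepesvári, 2020).
- Appel and Kosoy (2025) use multiplicative updates for hypotheses that are convex sets of distributions, including robust MDPs.
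- Describing a model through its backups follows Ayoub et al. (2020) and Grimm et al. (2020).
- Agarwal and Zhang (2022) learn backups and value functions on two timescales.

Propositions 3.1 and 3.2 use the classical gap between checking and finding solutions of search problems (Lovász et al., 1995).

## B Technical Tools

We use a standard coupling bound. If two sequential processes differ only in their conditional laws at each step, their total variation distance is at most the expected sum of the one-step distances. The expectation may be taken under either process.

**Lemma B.1** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). *Suppose $N$ experts have losses $\ell^1,\dots,\ell^n$ with values in an interval of length $B$. Exponential weights $w^t$ with a uniform start and learning rate $B^{-1}\sqrt{8\log(N)/n}$ satisfies, for every loss sequence and every expert $x$,*
$$\sum_t\langle w^t,\ell^t\rangle\le\sum_t\ell^t(x)+B\sqrt{n\log(N)/2}.$$

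**Lemma B.2.** *Let $\hat\mu$ be the empirical distribution of independent draws $Q^1,\dots,Q^k$ from $\mu$, and put*
$$\Delta(\hat\mu,\mu)=\sup_{h,s,a,\rho,P}\big(\mathbb E_{Q\sim\hat\mu}-\mathbb E_{Q\sim\mu}\big)|e^Q_h(s,a;\rho,P)|.$$
*Then $\mathbb E\,\Delta(\hat\mu,\mu)\le10\sqrt{\iota/k}$.*

**Proof.** Let $\zeta_1,\dots,\zeta_k$ be independent uniform signs. Symmetrization and contraction for the 1-Lipschitz map $|\cdot|$ (Shalev-Shwartz and Ben-David, 2014, Lemmas 26.2 and 26.9) give
$$\mathbb E\,\Delta(\hat\mu,\mu)\le2\,\mathbb E\sup_{h,s,a,\rho,P}\frac1k\sum_{j}\zeta_j\big(Q^j_h(s,a)-\rho-PV^{Q^j}_{h+1}\big).$$
We bound the three terms separately. The supremum over $P$ is attained at a point mass. The first and third terms are therefore maxima of at most $HSA$ Rademacher averages with coefficients in $[-1,1]$, and each has expectation at most $\sqrt{2\iota/k}$. The second has expectation at most $2/\sqrt k$. Finally, $2(2\sqrt2+2)<10$. ∎

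**Proof of Lemma 1.1.** Take an algorithm with expected regret at most $\varepsilon T$ on $\mathcal M$, where $T=T(\mathcal M,\varepsilon)$. Given $\bar M$, let $p$ be the law of $\pi^t$ when the algorithm runs on $\bar M$ and $t$ is uniform in $[T]$. For $M\in\mathcal M$, suboptimality lies in $[0,4H]$. Comparing the runs on $M$ and $\bar M$ by the coupling bound gives
$$\mathbb E_{p}[f^M(\pi_M)-f^M(\pi)]\le\varepsilon+4HT\,\mathbb E_p\mathrm{TV}(M(\pi),\bar M(\pi))\le2\varepsilon+\frac{4H^2T^2}\varepsilon\,\mathbb E_pD_{\rm H}^2(M(\pi),\bar M(\pi)).$$
Hence $\Gamma(\mathcal M,2\varepsilon)\le4H^2T^2/\varepsilon$. ∎

## C Proofs from Section 2 and Section 3

### C.1 Proofs from Section 2

We first justify (3). We have $|e|=\max_{|\xi|\le1}\xi e$, and the minimax theorem gives
$$3\,\mathrm{dist}(P,C_h(s,a))=\min_{P'\in C_h(s,a)}\max_{\|\varphi\|_\infty\le3}(P-P')\varphi=\max_{\|\varphi\|_\infty\le3}\big(P\varphi-\sigma_C(\varphi)\big).$$
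The objective in (3) is continuous, affine in $(\rho,P)$ and concave in $(\xi,\varphi)$, and both domains are compact and convex. Exchanging its maximum and minimum gives (2).

Write $U(\mu,w)=\mathbb E[U_1(s_1)]$. The next two lemmas bound this value from above and from below.

**Lemma C.1.** *Let $\pi$ be greedy for $U$. Every MDP $M$ satisfies*
$$U(\mu,w)\le f^M(\pi)+\lambda\,\mathbb E^{M,\pi}\big[\langle\mu,\ell\rangle+\langle w,\tilde\ell\rangle\big].$$
*If $Q=Q^{M,\star}$, then $\mathbb E^{M,\pi}\ell(Q)=0$. If $P^M$ lies in $C$, then $\mathbb E^{M,\pi}\tilde\ell(C)\le0$.*

**Proof.** At $(h,s,\pi_h(s))$, substitute the mean reward and transition of $M$ for $(\rho,P)$ in (3), keeping the chosen maximizer. Let $\ell_h$ and $\tilde\ell_h$ be the $h$-th summands in (4). We obtain
$$U_h(s)\le\mathbb E^{M,\pi}\big[r_h+U_{h+1}(s_{h+1})+\lambda\langle\mu,\ell_h\rangle+\lambda\langle w,\tilde\ell_h\rangle\ \big|\ s_h=s\big].$$
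Taking expectations and summing over $h$ proves the inequality. The other two claims hold for each summand conditionally on $(s_h,a_h)$, by the Bellman optimality equation and by the definition of $\sigma_C$, respectively. ∎

**Lemma C.2.** *Let $\mathcal L\subseteq\mathcal Q$, $\mu\in\Delta(\mathcal Q)$, $\hat\mu\in\Delta(\mathcal L)$ and $w\in\Delta(\mathcal C(\mathcal L))$. Then*
$$U(\mu,w)\ge\mathbb E_{Q\sim\hat\mu}f^Q-\mathsf{dec}_\gamma(\mathcal M(\mathcal L))-\lambda H\Delta(\hat\mu,\mu).$$

**Proof.** *The reference model.* Choose a minimizer $(\bar\rho_h(s,a),\bar P_h(\cdot\mid s,a))$ of (2) at every $(h,s,a)$. Let $\bar M$ have transitions $\bar P$ and rewards in $\{-2,2\}$ with means $\bar\rho$, independent of the next state. Abbreviate
$$\bar e_h^Q=|e_h^Q(s_h,a_h;\bar\rho_h,\bar P_h)|,\qquad \bar d_h^C=\mathrm{dist}\big(\bar P_h(\cdot\mid s_h,a_h),C_h(s_h,a_h)\big).$$
Then (2) is the Bellman optimality equation for $\bar M$ with the penalties added to its rewards. Hence every policy $\pi$ satisfies
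$$f^{\bar M}(\pi)+\lambda\,\mathbb E^{\bar M,\pi}\sum_h\big(\mathbb E_{Q\sim\mu}\bar e_h^Q+3\,\mathbb E_{C\sim w}\bar d^C_h\big)\le U(\mu,w).\tag{5}$$

*The alternatives.* For $C\in\mathcal C(\mathcal L)$, let $P^C_h(\cdot\mid s,a)$ be an $\ell_1$-closest point to $\bar P_h(\cdot\mid s,a)$ in $C_h(s,a)$. For $Q\in\mathcal L$, let $M^{Q,C}$ have transitions $P^C$ and independent rewards in $\{-2,2\}$ with means
$$Q_h-P_h^CV^Q_{h+1}\in[-2,2].$$
The function $Q$ solves the Bellman optimality equations of this MDP. Thus $M^{Q,C}\in\mathcal M(\mathcal L)$, and its optimal value is $f^Q$.

*Distance from the reference.* At $(s_h,a_h)$, the next-state laws of $M^{Q,C}$ and $\bar M$ have total variation distance $\bar d_h^C/2$. Since $|V^Q|\le1$, their mean rewards differ by at most $\bar e_h^Q+\bar d_h^C$. Their reward laws therefore have distance at most $(\bar e_h^Q+\bar d_h^C)/4$. The coupling bound gives
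$$\mathrm{TV}\big(M^{Q,C}(\pi),\bar M(\pi)\big)\le\frac14\,\mathbb E^{\bar M,\pi}\sum_h\big(\bar e_h^Q+3\bar d_h^C\big).$$

*Conclusion.* Total rewards lie in an interval of length $4H$, and $D_{\rm H}^2\le2\,\mathrm{TV}$. Since $(4H+2\gamma)/4=\lambda$, the model $M=M^{Q,C}$ satisfies
$$f^M(\pi_M)-f^M(\pi)-\gamma D_{\rm H}^2(M(\pi),\bar M(\pi))\ge f^Q-f^{\bar M}(\pi)-\lambda\,\mathbb E^{\bar M,\pi}\sum_h\big(\bar e_h^Q+3\bar d_h^C\big).$$
Average over $Q\sim\hat\mu$ and $C\sim w$. Using $\mathbb E_{\hat\mu}\bar e_h^Q\le\mathbb E_\mu\bar e^Q_h+\Delta(\hat\mu,\mu)$ and (5), the average of the right side is at least
$$\mathbb E_{\hat\mu}f^Q-U(\mu,w)-\lambda H\Delta(\hat\mu,\mu).$$
This holds for every $\pi$, and neither $\bar M$ nor the distribution of the alternatives depends on $\pi$. It is therefore a lower bound on $\mathsf{dec}_\gamma(\mathcal M(\mathcal L))$. ∎

**Proof of Theorem 2.1.** Let $D$ be the maximum of the DECs in the statement, and let $Q^\star=Q^{M^\star,\star}$. Fix an epoch $i$, and let $\hat\mu^i$ be the empirical distribution of its sample.

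By heredity, $P^{M^\star}$ lies in some cell $C^i\in\mathcal C(\mathcal L^i)$. We may choose this cell before the episodes of the epoch begin, so Lemma C.1 gives $\mathbb E\,\tilde\ell^t(C^i)\le0$ for each of them. Lemma B.1, with $B=12H$ and $\log|\mathcal C(\mathcal L^i)|\le bk$, now yields
$$\frac1n\sum_t\mathbb E\langle w^t,\tilde\ell^t\rangle\le9H\sqrt{bk/n}.\tag{6}$$

Apply Lemmas C.1 and C.2 conditionally on the history before episode $t$, and take expectations. This gives
$$\mathbb E f^{M^\star}(\pi^t)\ge\mathbb E\Big[\mathbb E_{Q\sim\hat\mu^i}f^Q-\lambda\langle\mu^i,\ell^t\rangle-\lambda\langle w^t,\tilde\ell^t\rangle-\lambda H\Delta(\hat\mu^i,\mu^i)\Big]-D.$$
The conditional mean of $\hat\mu^i$ given $\mu^i$ is $\mu^i$. Averaging over the epoch and using (6) and Lemma B.2, we obtain
$$\frac1n\sum_t\mathbb E f^{M^\star}(\pi^t)\ge-\mathbb E\langle\mu^i,c^i\rangle-D-10\lambda H\big(\sqrt{\iota/k}+\sqrt{bk/n}\big).\tag{7}$$

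Finally, $|c^i|\le4\lambda H+1\le5\lambda H$, and Lemma C.1 gives $\mathbb E\,c^i(Q^\star)=-f^{M^\star}(\pi_{M^\star})$. By Lemma B.1,
$$\frac1K\sum_i\mathbb E\langle\mu^i,c^i\rangle\le-f^{M^\star}(\pi_{M^\star})+10\lambda H\sqrt{\log|\mathcal Q|/K}.$$
Averaging (7) over the epochs completes the proof. ∎

**Proof of Theorem 2.2.** The lower bound is Lemma 1.1 applied to each $\mathcal M(\mathcal L)$. For the upper bound, take $\gamma=\Gamma^\downarrow(\varepsilon/2)$, $\alpha=\varepsilon/(60\lambda H)$, and
$$k=\lceil\iota/\alpha^2\rceil,\qquad n=\lceil bk/\alpha^2\rceil,\qquad K=\lceil\log(e|\mathcal Q|)/\alpha^2\rceil .$$
The DEC is nonincreasing in $\gamma$, so Theorem 2.1 gives $\mathbb E[\mathbf{Reg}]\le\varepsilon T$ with $T\le8\iota b\log(e|\mathcal Q|)/\alpha^6$. The restriction of a hereditary assumption to a subclass is hereditary, so the same bound holds for every subclass. ∎

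**Proof of Corollary 2.2.** Replace (1) by
$$C_h(s,a)=\{P:\ \text{there is }\rho\in\mathbb R\text{ with }|\rho+PV^Q_{h+1}-g^Q_h(s,a)|\le\eta\text{ for all }Q\in\mathcal L\}.$$
This set is a projection of a polyhedron, so it is closed and convex. We obtain a hereditary assumption of complexity $b(\mathcal G)$, and $\mathcal M^{\rm bc}(\mathcal Q,\mathcal G,\eta)\subseteq\mathcal M(\mathcal Q)$.

Now let $M\in\mathcal M(\mathcal L)$ have optimal value function $Q'\in\mathcal L$. For every $Q\in\mathcal L$,
$$\mathcal T_h^MQ_{h+1}=Q'_h+P_h^M\big(V^Q_{h+1}-V^{Q'}_{h+1}\big),$$
which is within $2\eta$ of $Q_h'+g_h^Q-g_h^{Q'}$. Hence $\mathcal M(\mathcal L)\subseteq\mathcal M^{\rm bc}(\mathcal L,\mathcal G^+,2\eta)$. The DEC is monotone in the model class, so the claim follows from Theorem 2.2. ∎

**Proof of Corollary 2.3.** The lower bound is Lemma 1.1. For the upper bound, $\mathcal M^{\rm bc}(\mathcal Q,\mathcal F,\eta)\subseteq\mathcal M^{\rm bc}(\mathcal Q,\mathcal N,2\eta)$. Convexity and symmetry give $\mathcal N_h^+\subseteq3\mathcal F_h$.

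Dividing all rewards by four maps $\mathcal M^{\rm bc}(\mathcal L,3\mathcal F,4\eta)$ into $\mathcal M^{\rm bc}(\mathcal L/4,\mathcal F,\eta)$, and $\mathcal L/4\subseteq\prod_h\mathcal F_h$. Applied also to the reference model, this operation preserves Hellinger distances and divides suboptimality by four. Thus
$$\mathsf{dec}_{4\gamma}\big(\mathcal M^{\rm bc}(\mathcal L,\mathcal N^+,4\eta)\big)\le4\,\mathsf{dec}_\gamma\big(\mathcal M^{\rm bc}(\mathcal L/4,\mathcal F,\eta)\big).$$
In Corollary 2.2, applied to $(\mathcal Q,\mathcal N,2\eta)$, the maximum is therefore at most $4\Gamma_N(\varepsilon/8)$. ∎

### C.2 Proofs from Section 3

All examples have $H=2$ and a single initial state. In the form $\mathcal M^{\rm tr}$ we take $\mathcal G_2=\{0\}$. For $N$ a power of two, let $z^1,\dots,z^N\in\{0,1\}^N$ be the Hadamard codewords. Any two differ in $N/2$ coordinates, and $z^i_1=0$ for all $i$.

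The second-step actions are $u\in[N]$. The first-step actions include $\mathrm{arm}(i)$ for $i\in[N]$. Let $\pi_i$ play $\mathrm{arm}(i)$ and then $u=1$.

We say that a policy $\pi$ *separates* $M$ from $\bar M$ if $\mathrm{TV}(M(\pi),\bar M(\pi))\ge1/64$.

**Lemma C.3.** *Let $\theta\ge0$. Suppose that for each $\bar M$ there are a policy $\hat\pi$ and $d$ test policies such that, for every $M\in\mathcal M$, either $\hat\pi$ is $\theta$-optimal or some test separates $M$ from $\bar M$. Then $\mathsf{dec}_\gamma(\mathcal M)\le\theta+O(d/\gamma)$.*

**Proof.** Suboptimality is at most $8$. Let $\kappa=8\cdot64^2d/\gamma$, and assume $\kappa\le1$, since otherwise the claim is trivial. Play a uniformly random test with probability $\kappa$, and $\hat\pi$ otherwise. The DEC objective is at most $\theta+8\kappa$ in the first case and at most $0$ in the second. ∎

**Lemma C.4.** *Let $\pi$ be a policy whose actions include an index $u\in[N]$ chosen uniformly and independently of the past. Let $Y\in[-4,4]$ be a function of the trajectory. For each $\bar M$ there is an index $\hat l$ with the following property: if $l\ne\hat l$ and $|\mathbb E^{M,\pi}[Y\mid u]+z^l_u|\le1/8$ for all $u$, then $\pi$ separates $M$ from $\bar M$.*

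**Proof.** Choose $\hat l$ to minimize $\frac1N\sum_u|\mathbb E^{\bar M,\pi}[Y\mid u]+z_u^{\hat l}|$. By the triangle inequality, this average is at least $1/4$ for any other index $l$. So the conditional means of $Y$ under $M$ and $\bar M$ differ by at least $1/8$ on average. Multiplying $Y$ by a suitable sign depending on $u$ gives a $[-4,4]$-valued statistic whose expectations differ by at least $1/8$. ∎

**The key construction.** Let $m=2^q$, $N=m^2$ and $\theta=1/(5m^3)$. The second-step states are the sets $J\subseteq[N]$ with $|J|\le2$. Besides the arms, the first-step actions are:

- $\mathrm{bit}(i,\beta)$, for $i\in[N]$ and $\beta\in[q]$;
- $\mathrm{pair}(J,x)$, for $|J|=2$ and $x\in\{0,1\}^q$.

Let $\chi_{i,x}(a)=1$ if $a=\mathrm{bit}(i,\beta)$ with $x_\beta=1$, or if $a=\mathrm{pair}(J,x)$ with $i\in J$. Let $\chi_{i,x}(a)=0$ for all other actions. Define
$$v^i(J)=\theta\big(2i+\mathbb 1\{i\in J\}\big),\qquad g_{i,x}=\theta(2i+\chi_{i,x}).$$
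The intervals $[2i\theta,(2i+1)\theta]$ are disjoint. So if $P_1^Mv^i$ is one of the functions $g_{i',x}$, then $i'=i$, and $M$ has a *key* $x_i$ such that
$$\mathbb P^M(i\in s_2\mid a)=\chi_{i,x_i}(a)\quad\text{for all }a.\tag{8}$$

**Proof of Proposition 3.1(i).** Let $\mathcal G_1=\{g_{i,x}\}$ and $\mathcal Q=\{Q^1,\dots,Q^N\}$, where
$$Q^i_1(a)=\mathbb 1\{a=\mathrm{arm}(i)\},\qquad Q_2^i(J,u)=v^i(J)-\mathbb 1\{|J|=2\}\,z^i_u .$$
Then $V_2^{Q^i}=v^i\in[0,1/m]$, and $\pi_i$ is optimal when $Q^{M,\star}=Q^i$.

*Upper bound on the DEC.* We treat any subclass $\mathcal L$ with $|\mathcal L|>m$, identified with its set of indices. Given $\bar M$, define $\bar x_i\in\{0,1\}^q$ by
$$\bar x_{i,\beta}=\mathbb 1\{\mathbb P^{\bar M}(i\in s_2\mid\mathrm{bit}(i,\beta))\ge1/2\}.$$
By the pigeonhole principle, there are distinct $i,j\in\mathcal L$ with $\bar x_i=\bar x_j=:x$. We use $2q+1$ tests: the bit actions of $i$ and $j$, and $\mathrm{pair}(\{i,j\},x)$, each followed by a uniform $u$. Let $\hat l$ be given by Lemma C.4 for the last test, with $Y=r_2$.

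Consider $M\in\mathcal M^{\rm tr}(\mathcal L,\mathcal G,0)$ with $Q^{M,\star}=Q^l$. If $x_i\ne x$ or $x_j\ne x$, then by (8) a bit test has total variation distance at least $1/2$. Otherwise the last test reaches $\{i,j\}$ surely, and the mean of $r_2$ is within $1/m$ of $-z_u^l$. This test then separates $M$ from $\bar M$ unless $l=\hat l$, in which case $\pi_{\hat l}$ is optimal. Lemma C.3 gives $\mathsf{dec}_\gamma\lesssim q/\gamma$.

*Lower bound on the sample complexity.* Draw $l\in[N]$ and keys $x_1,\dots,x_N$ independently and uniformly. Let action $a$ lead deterministically to $J(a)=\{i:\chi_{i,x_i}(a)=1\}$. Use rewards in $\{-2,2\}$ whose means make $Q^l$ the optimal value function. This MDP belongs to $\mathcal M^{\rm tr}(\mathcal Q,\mathcal G,0)$.

Call an episode *revealing* if its first action $a$ has $Q^l_1(a)\ne0$ or $|J(a)|=2$. In every other episode, both mean rewards have magnitude at most $1/m$. Consider a null experiment with the same transitions in which all rewards are uniform on $\{-2,2\}$. The two experiments can be coupled until the first revealing episode, with failure probability at most $T/(2m)$.

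In the null experiment the actions are independent of $l$. Each action has $Q_1^l(a)\ne0$ for at most $m$ values of $l$, so such an action is played with probability at most $Tm/N=T/m$.

A bit or pair action names at most two indices, and its outcome depends only on their keys. Thus each newly named key is uniform given the past, and at most $2T$ keys are named. Reaching a state with $|J|=2$ requires two of them to agree, which has probability at most $2T^2/m$.

For $T\le\sqrt m/4$, these three probabilities sum to less than $1/2$. So with probability at least $1/2$, the action $\mathrm{arm}(l)$ is never played. Every other first action is suboptimal by at least $1$, and hence $\mathbb E[\mathbf{Reg}]\ge T/2$. ∎

**Proof of Proposition 3.1(ii).** Add second-step states $y_1,\dots,y_N$, and treat them as containing no index in the definition of $v^i$. Let $\mathcal Q=\mathcal Q_1\times\mathcal Q_2$, with the following members for all $i$ and $x$.

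| Members of $\mathcal Q_2$ | Members of $\mathcal Q_1$ |
|---|---|
| the constants $1$ and $-1$ | the constants $1$ and $-1$ |
| $v^i(s)$ | $g_{i,x}(a)$ |
| $\theta(2N+2i+\mathbb 1\{s=y_i\})$ | $\theta(2N+2i+\mathbb 1\{a=\mathrm{arm}(i)\})$ |
| $F^i(s,u)=\mathbb 1\{s=y_i\}-\mathbb 1\{s\text{ is a pair}\}z_u^i$ | $\mathbb 1\{a=\mathrm{arm}(i)\}$ |

Let $M\in\mathcal M^{\rm bc}(\mathcal Q,\mathcal Q,0)$. The backups $r_1^M\pm1$ of the two constants must lie in $[-1,1]$, which forces $r^M_1=0$. Disjointness of the ranges then gives keys satisfying (8) for all $i$. It also gives $\mathbb P^M(y_i\mid a)=\mathbb 1\{a=\mathrm{arm}(i)\}$.

If $r_2^M=F^l$, then $\pi_l$ is optimal and the tests from part (i) apply. Every other member of $\mathcal Q_2$ varies by at most $\theta$, so in the remaining cases all policies are $\theta$-optimal. Lemma C.3 gives $\mathsf{dec}_\gamma\le\theta+O(q/\gamma)$, which is $O(q/\gamma)$ for $\gamma\le m^3$.

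For the lower bound, draw $l$ and the keys as before. Send $\mathrm{arm}(i)$ to $y_i$ and every other action $a$ to $J(a)$. Use rewards in $\{-2,2\}$ with means $r_1^M=0$ and $r_2^M=F^l$. Each function in the left column has its backup in the right column, so this MDP is in the class. Non-revealing episodes have zero mean rewards, and the argument of part (i) applies. ∎

**Proof of Proposition 3.2.** Start from the construction for Proposition 3.1(i). For every $B\subseteq[N]$ with $|B|\le m$ and every $u\in[N]$, add a first-step action $\mathrm{probe}(B,u)$. On this action set $\chi_{i,x}=0$ and $Q_1^i=-\mathbb 1\{i\in B\}z^i_u$. Now $\log A\lesssim m\log m$.

For $|\mathcal L|>m$, the bound on the DEC is unchanged. For $|\mathcal L|\le m$, use a single test, which plays $\mathrm{probe}(\mathcal L,u)$ for a uniform $u$ and then the second-step action $1$. If $Q^{M,\star}=Q^l$ with $l\in\mathcal L$, the conditional mean of $Y=r_1+r_2$ is $-z_u^l$. Lemmas C.4 and C.3 give $\mathsf{dec}_\gamma\lesssim1/\gamma$.

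The lower bound is also unchanged. Probes lead to the state $\emptyset$, and each has $Q^l_1\ne0$ for at most $m$ values of $l$. ∎

**Proof of Proposition 3.3.** Take $N=m=2^q$, and let the second-step states be the numbers $0$, $1/2$ and $1$. Besides the arms, the first-step actions are $\mathrm{bit}(\beta)$ for $\beta\in[q]$ and $\mathrm{door}(x)$ for $x\in\{0,1\}^q$. For $i\in[m]$, let
$$Q_1^i(a)=\mathbb 1\{a=\mathrm{arm}(i)\},\qquad Q_2^i(s,u)=s-\mathbb 1\{s=1\}z_u^i,$$
so that $V_2^{Q^i}(s)=s$ for every $i$. Let $\mathcal G_1=\{g_x\}$, where $g_x(\mathrm{bit}(\beta))=x_\beta/2$, $g_x(\mathrm{door}(x))=1$, and $g_x=0$ elsewhere. For any nonempty $\mathcal L$, each $M\in\mathcal M^{\rm tr}(\mathcal L,\mathcal G,0)$ has a key $x$ with $\mathbb E^M[s_2\mid a]=g_x(a)$.

Given $\bar M$, put $\bar x_\beta=\mathbb 1\{\mathbb E^{\bar M}[s_2\mid\mathrm{bit}(\beta)]\ge1/4\}$. As tests, use the $q$ bit actions and $\mathrm{door}(\bar x)$, each followed by a uniform $u$. If $x\ne\bar x$, a bit test has total variation distance at least $1/4$. Otherwise $\mathrm{door}(\bar x)$ reaches state $1$ surely, and Lemma C.4 applies with $Y=r_2-1$. Lemma C.3 gives $\mathsf{dec}_\gamma\lesssim q/\gamma$.

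For the Optimistic DEC, take $\mu$ uniform, and draw $i$, $l$ and $x$ independently and uniformly. Let $M$ send $a$ to the state $g_x(a)$, with rewards that make $Q^l$ the optimal value function. Fix any policy $\pi$. Its first action $a$ is independent of $(i,l,x)$.

We have $f^M(\pi)\le\mathbb E\,Q_1^l(a)$, whose average is at most $1/m$. The first-step Bellman error of $Q^i$ is $Q^i_1-Q_1^l$, whose average square is at most $2/m$. The second-step error has magnitude at most $1$ and vanishes unless $a=\mathrm{door}(x)$, so its average square is at most $1/m$. Since $f^{Q^i}=1$, the Optimistic DEC is at least $1-(1+3\gamma)/m$. ∎
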